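# Sure Safety in Globally Constrained Multi-Agent MDPs: Polylogarithmic Extra Capacity Suffices for Agents with Boundedly Many States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that share a resource cannot always decline to use it, because an earlier decision or an unlucky transition may commit them. We ask how much extra capacity a planner then needs to respect per-step limits on every trajectory. The model has $n$ independent Markov decision processes, horizon $h$, and binary consumption of one resource per step.

Suppose that each agent has at most $k$ states and that some centralized policy always meets the limits. We prove that a preallocation, which uses no communication, always meets the limits multiplied by $O(k\log h)^{3k}$, regardless of $n$. It can be computed in time $2^{O(k)}$ times a polynomial. For every fixed $k\ge4$, communication-free policies can require a factor $\Omega((\log h)^{\lfloor k/2\rfloor-1})$. For nonnegative rewards, conditional replanning also secures a $1-\alpha$ fraction of the optimal safe reward, if $O(\log(1/\alpha))$ is added to the capacity factor. Some bound on agent size is necessary. Without one, for every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish instances where capacity $n^\varepsilon$ suffices from instances where capacity $n-1$ does not.

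## 1 INTRODUCTION

A planner that coordinates devices on a shared power line must keep their joint demand below the line's rating. This is easy if every device can be switched off at any moment. It is much harder when a device can reach a state in which it must draw power, because the decisions that cause an overload are then made long before the overload occurs.

De Nijs and Stuckey [6] show that such delayed commitments make planning PSPACE-hard, even for independent agents with binary consumption. They also suggest that approximation may restore tractability, since agents affect each other only through an anonymous total. Their reduction leaves room for this hope. Its agents have three states each, and one additional unit of capacity makes its instances trivial. Their replanning algorithm performs well in experiments, but has no guarantee of avoiding states in which every joint action overloads the resource.

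In this paper we show that the extent of this weak coupling is governed by the size of a single agent. Let $k$ bound the number of states per agent.

- **Small agents decouple** (Theorem 5.5). Any limits that a centralized policy can guarantee can be guaranteed without communication, after multiplying them by $O(k\log h)^{3k}$. The agents may all differ, their dynamics may depend on time, and no idle action is assumed.
- **The exponent must grow linearly in $k$** (Theorem 5.6). For fixed $k\ge4$, giving up communication can cost a factor $\Omega((\log h)^{\lfloor k/2\rfloor-1})$.
- **Reward can be retained** (Theorem 6.1). For nonnegative rewards, a policy that replans at most once is always safe for the enlarged limits and earns a $1-\alpha$ fraction of the optimal safe reward. The capacity factor grows by an additive $O(\log(1/\alpha))$.
- **Large agents do not decouple** (Theorem 3.1). If $k$ may be polynomial in $n$, approximating the required capacity within $n^{1-\varepsilon}$ is PSPACE-hard, even for identical agents.

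The main tool is a Lagrangian relaxation with random prices. We construct one price process that works against all $k$-state agents simultaneously, although the planner observes it.

Section 2 defines the model, and Section 3 proves the hardness result. Section 4 recalls the two existing approaches that we build on. Section 5 bounds the price of preallocation, and Section 6 turns that bound into a replanning algorithm. Section 7 discusses related work, and Section 8 concludes.

## 2 BACKGROUND

We use the model of [6], with a fixed initial state and $h\ge 2$.

**Definition 2.1 (Constrained MMDP).** A constrained multi-agent MDP (CMMDP) has time steps $1,\dots,h$, nonnegative integer limits $L=(L_1,\dots,L_h)$, and $n$ agents. Agent $i$ has

- a finite state set $S_i$ with an initial state, and a finite action set $A_i$,
- transition probabilities $T_i(t,s,a,s')$ and rewards $R_i(t,s,a)$, and
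- a consumption function $C_i(t,s,a)\in\{0,1\}$.

Given their actions, the agents move independently. All functions are given as explicit rational tables.

A *policy* chooses joint actions, possibly at random, from the joint history. It is *local* if each agent uses only its own history and private randomness. The *load* at time $t$ is $\sum_i C_i(t,s_i,a_i)$.

**Definition 2.2 (Safety).** A policy is *safe for $L$* if, on every trajectory of positive probability, the load at each time $t$ is at most $L_t$.

Safety depends only on which transitions are possible. We therefore say that *nature* chooses each agent's next state among its possible successors. By independence, every combination of such choices has positive probability.

## 3 SAFE SEQUENTIAL DECISION MAKING

### 3.1 Connections with other constrained models

Approximation guarantees for weakly coupled MDPs usually assume that every state has an action that consumes nothing [10, 20]. Safety is then trivial, and only reward is at stake. De Nijs and Stuckey supply such an action with reward $-\infty$. Under their convention, safety in our sense amounts to having finite value.

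### 3.2 Complexity of planning with extra capacity

We reduce from the truth of quantified Boolean formulas. Nature acts as the prover in the interactive proof for PSPACE [13, 16, 17], and each agent is a verifier with little memory. Following [5, 11], an agent stores only a fingerprint of the verifier's data.

Nature can fool any one agent, because she sees its fingerprint key. We therefore add a veto mechanism, which lets the planner keep agents apart forever once they receive different messages. To create a large load, nature must fool many keys with one transcript.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. For CMMDPs with $n$ identical agents, whose state sets and horizon are polynomial in the size of the reduced formula, it is PSPACE-hard to distinguish between:*

1. *some policy is safe for the limits $L_t=\lfloor n^\varepsilon\rfloor$;*
2. *no policy is safe for the limits $L_t=n-1$.*

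*Proof.* Let $\phi$ be a prenex formula with a 3-CNF matrix and $m\ge2$ variables. By adding unused variables, assume it has at most $m$ clauses. Put $n=m^{\lceil1/\varepsilon\rceil}$, and let $\mathbb F$ be a field of prime order $q$ with $2n^2<q\le4n^2$.

*Polynomials.* We use Shen's arithmetization [17]. Starting with $f_0=1$, build polynomials $f_0,\dots,f_D$ on $\mathbb F^m$ by the operations below, where $f|_b$ denotes $f$ with $x_i=b$:

- a clause maps $f$ to $Kf$, where $K$ is the clause's multilinear extension;
- $\forall x_i$ maps $f$ to $f|_0\,f|_1$;
- $\exists x_i$ maps $f$ to $1-(1-f|_0)(1-f|_1)$;
- linearizing $x_i$ maps $f$ to $(1-x_i)f|_0+x_if|_1$.

Apply the clauses, and then the quantifiers from the inside out. After each of these, linearize all $m$ variables. Every $f_j$ has degree at most two in each variable, and $f_D(0,\dots,0)$ is the truth value of $\phi$.

For each $j\ge1$ there are an index $i_j$ and an efficiently computable function $\Psi_j$, reading at most three coordinates of $x$, such that

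$$f_j(x)=\Psi_j(g_{j,x},x),\qquad g_{j,x}(z)=f_{j-1}(x[i_j\leftarrow z]).$$

For a clause, take $i_j$ to be one of its variables.

*The agent.* All choices of nature below are uniform random transitions. An agent that *quits* never consumes. The first action picks a key $\theta\in\{1,\dots,n\}\subseteq\mathbb F$, which defines $\mathrm{fp}(x)=\sum_i x_i\theta^{i-1}$. The agent holds a value $v=1$, a fingerprint $\rho=0$, and a label $(e_1,e_2)=(0,0)$.

It then runs stages $j=D,\dots,1$, each of $m+3$ rounds. A round proceeds as follows.

1. Nature supplies a symbol $\sigma\in\mathbb F$.
2. The elements of $\mathbb F$ are offered in order, one per step. Until one is selected, the agent may veto the current element, at most $2n$ times per round. If it does not veto, nature selects the element or passes. If nothing is selected, the agent quits.
3. If $z$ was selected, the label becomes $(z,\ e_1+e_2z+\sigma z^2)$.

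The symbols of stage $j$ spell a point $x\in\mathbb F^m$, followed by a polynomial $g$ of degree at most two. At the end of the stage the agent quits unless $\mathrm{fp}(x)=\rho$ and $\Psi_j(g,x)=v$. With $z$ the element selected in the stage's last round, it sets

$$v=g(z),\qquad \rho=\mathrm{fp}(x[i_j\leftarrow z]).$$

After stage 1 it quits unless $v=1$. The last $q^2$ steps are indexed by labels. A remaining agent consumes exactly in the step of its label.

The time step identifies the position in the protocol, and fingerprints can be accumulated symbol by symbol. So the state consists of a veto counter and a constant number of field elements and flags. The instance has size polynomial in $n$.

*If $\phi$ is true*, nature gives all agents the same symbols. In each round she selects the first element that nobody vetoes, which exists because $q>2n^2$. She starts with $x=0$, supplies $g=g_{j,x}$, and uses $x[i_j\leftarrow z]$ as the next point. Then $v=f_j(x)$ at the start of every stage, so all tests pass. All agents end with the same label, and the load reaches $n$.

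*If $\phi$ is false*, the planner assigns distinct keys. Once a round's symbols have arrived, each remaining agent $i$ has a polynomial $P_i(z)=e_1+e_2z+\sigma z^2$. For agent $i$, the planner vetoes the roots of all nonzero differences $P_i-P_{i'}$. In the last round of stage $j$ it also vetoes the roots of $g-g_{j,x}$, if that polynomial is nonzero. This takes at most $2(n-1)+2$ vetoes.

If two agents have equal labels after a round, they selected the same $z$ and have $P_i(z)=P_{i'}(z)$. The vetoes force $P_i=P_{i'}$, so their previous labels and their symbols agree. By induction, agents with equal final labels have identical transcripts.

Suppose that $m$ agents consume together. Their common transcript passes each fingerprint test for $m$ distinct keys. Fingerprints have degree below $m$ in the key, so the first point is $0$ and each later point is the prescribed update of its predecessor.

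Initially $v\ne f_D(x)$. If $v\ne f_j(x)$ and the test $\Psi_j(g,x)=v$ passes, then $g\ne g_{j,x}$. The vetoes then give $g(z)\ne f_{j-1}(x[i_j\leftarrow z])$. Hence $v\ne f_0=1$ at the end, a contradiction. The load therefore stays below $m\le n^\varepsilon$. ∎

Online replanning does not avoid this difficulty, since already the first decision is hard.

**Corollary 3.2.** *Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm outputs, for every instance satisfying case 1, the first joint action of a policy whose load always stays below $n/2$.*

*Proof.* Put $\phi$ and $\neg\phi$ in the required form, padded to the same $m$. Let each agent first choose between the two constructions, padded to the same horizon. Sending everyone to the false formula establishes case 1. The argument for a true formula applies to any subset of the agents, so fewer than $n/2$ of them may be sent to the true one. The majority choice thus decides $\phi$. ∎

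## 4 EXISTING APPROACHES

### 4.1 Constraint relaxations

The occupancy linear program [2] has a variable $x_{i,t,s,a}\ge0$ for the probability that agent $i$ is in $s$ and plays $a$ at time $t$. It maximizes expected reward, subject to each agent's initial and flow conservation constraints and to

$$\sum_{i,s,a}C_i(t,s,a)\,x_{i,t,s,a}\le L_t\qquad\text{for all }t.\tag{1}$$

Agents that independently play $a$ with probability proportional to $x_{i,t,s,a}$ reproduce these marginals. Extra capacity makes violations unlikely [7], but does not exclude them.

We will use one standard tail bound. If $Y$ is a sum of independent binary variables with mean at most $M$, then $\mathbb E\,2^Y\le e^M$, so

$$\Pr[Y\ge3M]\le\mathbb E\,2^{Y-3M}\le(e/8)^M\le2^{-M}.\tag{2}$$

### 4.2 Safe solutions by preallocation

A preallocation [8, 18] tells each agent in advance when it may consume. We represent it as follows.

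**Definition 4.1 (Reservation path).** A *reservation path* for agent $i$ is a sequence $(B_t,u_t)_{t=t_0}^h$ with $B_t\subseteq S_i$ and $u_t\in\{0,1\}$. Every $s\in B_t$ must have an action that consumes at most $u_t$ and, if $t<h$, has all its possible successors in $B_{t+1}$.

An agent starting in $B_{t_0}$ can follow these actions without communication, and then consumes only when $u_t=1$. Reservation paths are the paths of a layered graph with at most $2^k$ vertices per layer and edge labels $u_t$. Distributions over them can be represented by unit flows, and $\mathbb E\,u_t$ is linear in the flow.

## 5 THE PRICE OF PREALLOCATION

From now on every agent has at most $k$ states. Put

$$\ell=\lceil\log_2h\rceil+1,\qquad W=(11k\ell)^{3k}.$$

A preallocation pays for all branches of an agent's future, while a trajectory realizes only one. Consider an agent that nature can force to consume once, at a time of her choice. It needs about $h$ reservations, although it never uses more than one unit. Constant prices miss this cost. Prices with rare large bursts reveal it, because nature can wait for a burst. The difficulty is that the planner also sees the bursts and may steer around them.

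### 5.1 Arenas and plans

**Definition 5.1 (Arena).** An *arena* has layers of nodes $X_1,\dots,X_h$, which may be empty, and $X_{h+1}=\emptyset$. A node in $X_t$ has a finite, possibly empty, set of actions. Each action has a cost $c(a)\ge0$ and a possibly empty set of successors in $X_{t+1}$.

A *plan* is a set of nodes, each with one selected action, that contains all successors of its selected actions. Its cost is the total cost of those actions. We write $p(x)$ for the least cost of a plan containing $x$. For an interval $J$, we write $\kappa(J)$ for the least cost of a plan that meets every layer in $J$. These values are $\infty$ if no such plan exists.

A union of plans is a plan of at most their total cost, if each shared node keeps one of its selected actions. A plan attaining $\kappa(J)$ needs no nodes before $J$.

We shrink arenas in two ways.

- To *free* nodes is to delete them from the layers and from all successor sets. Freeing the nodes of a plan lowers $p$ by at most that plan's cost, because adding the plan back restores closure.
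- To *ban* nodes is to delete them along with every action that has one of them as a successor. Banning cannot lower $p$.

### 5.2 Random prices

A *window* is an interval $[i2^b,(i+2)2^b)$, for integers $0\le b<\ell$ and $0\le i\le h/2^b$. Each time lies in at least one and at most $2\ell$ windows.

To an interval $[s,e)$ with length in $(2^{b-1},2^b]$ we assign the window with $i=\lfloor s/2^b\rfloor$, which contains it. Consider any family of disjoint intervals that start at or after $t_0$. At most two of them share a window. At most $2\ell$ of them have a window that starts before $t_0$, since only one $i$ for each $b$ allows this.

For each level $j\in\{1,\dots,k\}$ and window $I$, independently draw $\xi_{j,I}=h/U$ with $U$ uniform on $\{1,\dots,h\}$. It is revealed at the start of $I$. We have

$$\xi_{j,I}\ge1,\qquad \mathbb E\,\xi_{j,I}\le\ell,\qquad \Pr[\xi_{j,I}\ge z]\ge\frac1z-\frac1h\quad(z\ge1).$$

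With $\Lambda=540k^3\ell$, define the prices

$$w^0_t=1,\qquad w^j_t=\Lambda\,w^{j-1}_t\max_{I\ni t}\xi_{j,I}.$$

Independence of the levels gives

$$\mathbb E\,w^k_t\le(2\ell^2\Lambda)^k\le W.\tag{3}$$

**Definition 5.2 (Price game).** In the *level-$j$ game*, a token moves through an arena, and both players see the variables revealed so far. At time $t$ the *controller* chooses an action $a$ at the token's node and pays $w^j_tc(a)$. Nature then chooses a successor. The controller *escapes* if it plays an action without successors and its total payment is below 1. It does not escape if it reaches a node without actions.

Given the variables revealed up to time $t$, a node in $X_t$ is *$\delta$-lost* if nature has a deterministic strategy from that node under which every controller escapes with probability at most $\delta$. Time $t$ is a *$\delta$-barrier* if every node in $X_t$ is $\delta$-lost.

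We use two transfer rules.

**(T1)** A node that is $\delta$-lost after other nodes are freed was already $\delta$-lost. Nature follows the same strategy until play stops in the smaller arena.

**(T2)** Suppose a node is $\delta$-lost at level $j-1$ with costs $c/\gamma$. If the revealed variables guarantee $w^j_t\ge w^{j-1}_t/\gamma$ for the rest of the play, then it is $\delta$-lost at level $j$ with costs $c$. Payments only increase, and the level-$j$ variables give the controller nothing but independent coin flips.

### 5.3 Nature collects the cost of a whole plan

The next lemma is the core of the paper. We need part (a), and part (b) carries the induction.

**Lemma 5.3.** *Let $0\le j\le k$ and $\delta_j=\frac12(4h)^{j-k}$. The following hold at level $j$.*

*(a) Suppose $x\in X_t$ has $p(x)\ge1$ and every later layer has at most $j$ nodes. Then $x$ is $\delta_j$-lost, whatever has been revealed up to time $t$.*

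*(b) Suppose all nodes lie in the layers of $J=[t_0,t_1)$, each layer has at most $j$ nodes, and $\kappa(J)\ge\frac12$. Then, whatever has been revealed before $t_0$, with probability at least $1-\delta_j$ some time in $J$ is a $\delta_j$-barrier.*

*Proof.* Let $j=0$. In (a), every action of $x$ costs at least 1. In (b), $J$ is nonempty and its layers are empty, so each of its times is a barrier.

Let $j\ge1$, and write $\delta=\delta_{j-1}$. We first prove (b) in a stronger form:

$$\text{with probability at least }1-2\delta,\text{ some time in }J\text{ is a }2\delta\text{-barrier.}\tag{4}$$

An empty layer is a barrier, so assume $J$ has none. Give each node an extra action with cost 1 and no successors. This action never allows an escape, and $\kappa(J)\ge\frac12$ still holds. All plan costs in Step 1 are now finite.

*Step 1: divide $J$ into blocks.* Let $G^e$ be the arena with all layers from $e$ onward freed. In $G^e$, write $p_e(x)$ for $p(x)$ and $\kappa(t,e)$ for $\kappa([t,e))$. Then $\kappa(t,e)$ is nonincreasing in $t$, and $\kappa(e,e)=0$.

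Start with $e=t_1$. Let $s$ be the largest time in $[t_0,e)$ satisfying

$$\max_{x\in X_s}p_e(x)\le2\kappa(s,e),\tag{5}$$

or let $s=t_0$ if there is none. Declare $[s,e)$ a *block*, with

$$\mu=\kappa(s,e),\qquad \gamma=\frac{\mu}{4j+5}.$$

If $s>t_0$, repeat with $e=s$.

For each block take a plan of $G^e$ attaining $\mu$. If $s>t_0$, also take a cheapest plan of $G^e$ for every node in $X_s$. The union of these plans contains every boundary layer in full, so it is a plan of the whole arena. It meets every layer of $J$. By (5), $\frac12\le(2j+1)\sum\mu$, and therefore

$$\sum_{\text{blocks}}\Lambda\gamma\ge\frac{\Lambda}{54k^2}=10k\ell.\tag{6}$$

*Step 2: some block receives a high price.* Call a block *boosted* if $\Lambda\gamma\,\xi_{j,I}\ge1$ for its window $I$. This is known by time $s$, and it guarantees $w^j_t\ge w^{j-1}_t/\gamma$ throughout the block.

A block with $\Lambda\gamma\ge1$ is always boosted. Suppose there is no such block. Discard the at most $2\ell$ blocks whose windows start before $t_0$. Of two blocks sharing a window, keep one with the larger $\gamma$. By (6), the remaining blocks have $\sum\Lambda\gamma\ge4k\ell$.

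There are at most $h$ of them, and they are boosted independently, each with probability at least $\Lambda\gamma-1/h$. So none is boosted with probability at most $e^{-3k\ell}\le\delta_0\le\delta$.

*Step 3: a boosted block probably contains a barrier.* Condition on the level-$j$ variables and fix a boosted block $[s,e)$. The lower levels keep their distribution. For $s\le t<e$, call $x\in X_t$ *heavy* if

$$p_e(x)\ge\kappa(t+1,e)+\gamma,$$

and *light* otherwise.

Every heavy node is $\delta$-lost. To see this, free in $G^e$ a plan attaining $\kappa(t+1,e)$. The layers after $t$ now have at most $j-1$ nodes, and $p(x)\ge\gamma$. Apply (a) at level $j-1$ with costs $c/\gamma$, followed by (T2) and (T1).

If all nodes of $X_s$ are heavy, then $s$ is a barrier. Otherwise, a light node of $X_s$ gives $\mu<2\kappa(s+1,e)+\gamma$, that is,

$$\kappa(s+1,e)>(2j+2)\gamma.\tag{7}$$

Let $r\in(s,e]$ be the smallest time with $\kappa(r,e)\le\gamma$. By (7), $r>s+1$. For $s<t<r$, the choices of $s$ and $r$ give

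$$\max_{x\in X_t}p_e(x)>2\kappa(t,e)>\kappa(t+1,e)+\gamma.$$

Each of these layers therefore contains a heavy node.

Form an arena $G'$ on $[s+1,r)$ from $G^e$ by banning the heavy nodes in these layers. If $r<e$, also ban the heavy nodes of $X_r$ and free its light nodes. The layers of $G'$ have at most $j-1$ nodes.

Take any plan of $G'$ that meets all its layers. Add a plan attaining $\kappa(r,e)\le\gamma$. If $r<e$, also add cheapest plans for the light nodes of $X_r$, each of cost below $2\gamma$. The result is a plan of $G^e$ meeting all of $[s+1,e)$, and the added cost is at most $(2j+1)\gamma$. By (7), the plan of $G'$ costs more than $\gamma$.

Thus (b) at level $j-1$ applies to $G'$ with costs $c/\gamma$. With probability at least $1-\delta$, some time $t$ is a $\delta$-barrier of $G'$.

Such a $t$ is a $2\delta$-barrier of the original arena. Its heavy nodes are $\delta$-lost. From a light node, nature follows her strategy for $G'$. If the controller plays an action removed by banning, she moves to a heavy successor and uses its strategy instead. As in (T1) and (T2), an escape without such an action yields an escape in $G'$, which has probability at most $\delta$. An escape after such an action also has probability at most $\delta$. Together with Step 2, this proves (4).

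*Step 4: proof of (a).* A barrier helps nature only if the token is still in play when it arrives. We handle this by induction on a deadline.

For $t<\tau\le h+1$, let $G_\tau$ be the arena with all layers from $\tau$ onward banned. In each $G_\tau$ we have $p(x)\ge1$. Given the variables revealed up to time $t$, let $\epsilon_\tau$ be the least number such that $x$ is $\epsilon_\tau$-lost in $G_\tau$.

Suppose first that $\kappa([t+1,\tau))<\frac12$ in $G_\tau$. This includes the case $\tau=t+1$. Free a plan attaining this value. The later layers now have at most $j-1$ nodes, and $p(x)\ge\frac12$. Since $w^j\ge2w^{j-1}$, part (a) at level $j-1$ and the transfer rules give $\epsilon_\tau\le\delta$.

Otherwise, (4) applies to the layers $[t+1,\tau)$ of $G_\tau$. Nature follows her best strategy for $G_{\tau-1}$, moving arbitrarily if play leaves that arena. At the first $2\delta$-barrier of $G_\tau$ in $[t+1,\tau)$, which she recognizes from the revealed variables, she switches to the strategy for the current node. An escape requires one of three events.

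- No barrier occurs. This has probability at most $2\delta$.
- The controller escapes before the barrier. Its last action is then at time at most $\tau-2$, so this is an escape in $G_{\tau-1}$. This has probability at most $\epsilon_{\tau-1}$.
- The token reaches the barrier and the controller still escapes. This has probability at most $2\delta$.

Hence $\epsilon_\tau\le\epsilon_{\tau-1}+4\delta$. There are at most $h$ values of $\tau$, so $\epsilon_{h+1}\le4h\delta=\delta_j$. Since $G_{h+1}$ is the original arena, (a) follows. ∎

### 5.4 From prices to preallocations

The price process does not depend on the arena. Nature can therefore use the same prices against all agents at once.

**Proposition 5.4.** *Suppose that some policy, started at time $t_0$ in joint state $(s_1,\dots,s_n)$, is safe for $L$. Then each agent $i$ has a distribution over reservation paths with $s_i\in B_{t_0}$ such that*

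$$\sum_i\mathbb E\,u_{i,t}\le2WL_t\qquad\text{for all }t\ge t_0.$$

*Proof.* Choosing one action of positive probability at each history, we may assume that the policy is deterministic. Fix weights $y_t\ge0$. Agent $i$ defines an arena whose layers from $t_0$ onward are copies of $S_i$. Successors are the possible transitions, and the costs are $y_tC_i(t,s,a)$. Let $p_i(y)$ be the least cost of a plan containing its starting node.

Draw one price process. For each agent with $p_i(y)>0$, let nature use Lemma 5.3(a) at level $k$, with costs divided by $p_i(y)$. For the other agents let her use any fixed strategy.

Run the safe policy against these strategies. Each agent's actions are then functions of the variables revealed so far, so they form a valid controller for its price game. As $\delta_k=\frac12$, agent $i$ pays at least $p_i(y)$ with probability at least $\frac12$. Every resulting joint trajectory is possible in the CMMDP, and so respects $L$. By (3),

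$$\frac12\sum_ip_i(y)\le\mathbb E\sum_tw^k_ty_tL_t\le W\sum_ty_tL_t.\tag{8}$$

A plan yields a reservation path: let $B_t$ be its nodes at time $t$, and set $u_t=1$ if one of their selected actions consumes. Then $y\cdot u$ is at most the plan's cost.

Let $\mathcal K$ be the polytope of attainable vectors $\sum_i\mathbb E\,u_i$. By (8), $\min_{u\in\mathcal K}y\cdot u\le2W\,y\cdot L$ for every $y\ge0$. If no point of $\mathcal K$ were coordinatewise at most $2WL$, a separating hyperplane would give some $y\ge0$ violating this inequality. ∎

**Theorem 5.5.** *Consider a CMMDP with at most $k$ states per agent. If some policy is safe for $L$, then a deterministic local policy is safe for $6WL$, where $W=(11k\ell)^{3k}$. In time $2^{O(k)}$ times a polynomial in the input size, one can either find such a local policy or certify that no policy is safe for $L$.*

*Proof.* Express the conclusion of Proposition 5.4, for $t_0=1$, as a linear program over the flows of Section 4.2. If it is infeasible, no policy is safe for $L$.

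Otherwise, decompose the flows into paths and draw one path per agent independently. Let $Y_t=\sum_iu_{i,t}$. If $L_t=0$ then $Y_t=0$, and if $6WL_t>n$ there is nothing to check. Summing over the other times, (2) gives

$$\mathbb E\sum_t2^{Y_t-6WL_t}\le h\,2^{-2W}<1.$$

Fix the agents' paths one at a time, never increasing the conditional expectation [15]. This expectation is a sum of products, so it is efficiently computable. The final paths satisfy $Y_t\le6WL_t$ for all $t$. ∎

### 5.5 A lower bound

A power of $\log h$ with exponent linear in $k$ cannot be avoided. The example nests a scheduling problem, which a central planner solves by giving priority to short periods, as in [12].

**Theorem 5.6.** *For all integers $r,b\ge1$ there is a CMMDP with at most $2r+2$ states per agent and horizon at most $2^{r(b+2)}$ with the following properties. Some policy always keeps the load at most 1. Every local policy has a possible trajectory with load at least $(b/2)^r$.*

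*Proof.* Instance $I_0$ has one step and one agent, which must consume and is then *done*.

Instance $I_r$ has an agent $(j,v,i)$ for each $1\le j\le b$, each $1\le v\le2^{j-1}$, and each agent $i$ of $I_{r-1}$. Its horizon consists of $2^b$ slots of $h_{r-1}+2$ steps each, where $h_{r-1}$ is the horizon of $I_{r-1}$. Agent $(j,v,i)$ groups the slots into periods of $2^j$ slots and behaves as follows.

- It begins *dormant*. In the first step of each period, nature may turn it from dormant to *pending*.
- In the second step of each slot, a pending agent may start. In the last slot of its period, it must start.
- Once started, it acts as agent $i$ of $I_{r-1}$ for the rest of the slot. It is then done forever.

Each level adds two states and multiplies the horizon by at most $2^{b+2}$.

In each slot, and for each $i$, the central policy starts one pending agent $(j,v,i)$ with smallest $j$, if there is one. A pending agent can be passed over only for another agent with the same $i$ and no larger $j$. There are $2^j-2$ of these, and each starts at most once. So every pending agent is chosen within its period. Each slot thus runs at most one copy of each agent of $I_{r-1}$. By induction, simulating the absent agents, the load stays at most 1.

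For local policies we may again assume determinism. Let $\nu(i)$ be the least number of times at which agent $i$ can possibly consume, over its local policies. Nature can make $(j,v,i)$ pending in any of its $2^{b-j}$ periods, so $\nu(j,v,i)\ge2^{b-j}\nu(i)$. The sum of $\nu$ over the agents of $I_r$ is therefore at least $(b2^{b-1})^r$.

Only $2^{br}$ time steps permit consumption. At one of them at least $(b/2)^r$ agents can consume, and by independence they can all do so together. ∎

For fixed $k\ge4$, take $r=\lfloor k/2\rfloor-1$. The worst-case price of preallocation then lies between $\Omega((\log h)^{\lfloor k/2\rfloor-1})$ and $O((\log h)^{3k})$.

## 6 CONDITIONAL REPLANNING

A preallocation may earn little reward, so we keep it in reserve. Agents follow a relaxed solution while a safe continuation is available. Proposition 5.4 shows that we can require such continuations in the relaxation without cutting off any safe policy.

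A *backup* for $(t,s,a)$ consists of the value $u_t=C_i(t,s,a)$ and, if $t<h$, a reservation path from time $t+1$ whose first set contains all possible successors. Extend the occupancy program (1) with a flow of backups of value $x_{i,t,s,a}$ for each $(i,t,s,a)$. Let $\bar u_{i,t,t'}$ be the total flow of agent $i$'s time-$t$ backups that reserve time $t'$. Add the constraints

$$\sum_i\bar u_{i,t,t'}\le2WL_{t'}\qquad\text{for all }t\le t'.\tag{9}$$

**Algorithm 1.** Conditional replanning with capacity factor $\beta\ge6W$.

1. Solve the extended program. Store the reservation paths of Theorem 5.5.
2. At time $t$, each agent independently draws an action from its occupancy variables. It then draws a backup from the corresponding normalized flow.
3. If the drawn backups reserve at most $\beta L_{t'}$ units at every $t'\ge t$, execute the drawn actions and store these backups in place of the old ones.
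4. Otherwise, follow the stored paths from time $t$ to the end.

The test in step 3 needs communication at every step, but no further optimization.

**Theorem 6.1.** *Consider a CMMDP with nonnegative rewards and at most $k$ states per agent. Let $\alpha\in(0,1)$ and*

$$\beta=\max\{6W,\ 3\lceil\log_2(h^2/\alpha)\rceil\}.$$

*In time $2^{O(k)}$ times a polynomial in the input size, one can either certify that no policy is safe for $L$, or compute a policy that*

1. *is safe for $\beta L$,*
2. *replans at most once, and does so with probability at most $\alpha$, and*
3. *earns at least $1-\alpha$ times the expected reward of every policy that is safe for $L$.*

*Proof.* Let $\pi$ be safe for $L$. Its state-action marginals satisfy the occupancy program. Take a history and a time-$t$ joint action of positive probability under $\pi$. Apply Proposition 5.4 from that point, with each agent's first action fixed. This gives backups with expected total reservations at most $2WL$.

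Averaging over these histories and actions yields flows that satisfy (9). So the extended program is feasible, and its value is at least that of $\pi$. If either program in step 1 is infeasible, we may therefore report that no safe policy exists. Otherwise we use Algorithm 1.

The stored paths always contain the agents' current states and respect $\beta L$. Actions executed in step 3 also respect $\beta L$. This proves claim 1.

For the other claims, consider the run in which the test is ignored. Its agents are independent, and it agrees with Algorithm 1 unless a test fails. Put $\lambda=\beta/3$, an integer with $\lambda\ge2W$. By (9), a time with $L_{t'}=0$ is never reserved.

Fix an agent $i$. Let $E_i$ be the event that, for all $t\le t'$ with $L_{t'}\ge1$, the time-$t$ backups of the other agents reserve fewer than $3\lambda L_{t'}$ units at $t'$. By (2) and (9),

$$\Pr[E_i]\ge1-h^22^{-\lambda}\ge1-\alpha.$$

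Agent $i$ adds at most one unit to each total, so on $E_i$ no test fails. This proves claim 2.

The event $E_i$ is independent of agent $i$'s own run, and rewards are nonnegative. Under Algorithm 1, agent $i$ therefore earns at least $1-\alpha$ times its share of the program's value. Summing over $i$ proves claim 3. ∎

## 7 RELATED WORK

The closest work is that of De Nijs and Stuckey [6], from which we take the model, the question of weak coupling, and the idea of replanning conditionally. Theorem 3.1 widens their gap of one unit of capacity to a factor $n^{1-\varepsilon}$, using larger agents. Theorem 5.5 shows that three-state agents cannot give such a gap when $h$ is polynomial in $n$, unless $\mathrm P=\mathrm{PSPACE}$. PSPACE-hardness for restless bandits goes back to Papadimitriou and Tsitsiklis [14].

Lagrangian relaxations of weakly coupled MDPs are well studied [1]. Reoptimization and related policies have asymptotic reward guarantees, including for heterogeneous agents [10, 19, 20]. Those guarantees concern models in which a feasible joint action is always available. Chance-constrained methods [7, 9] instead accept a small probability of violation. Preallocation methods [8, 18] are safe by construction. We know of no earlier bound on the capacity they lose, against centralized policies, that is independent of $n$ and subpolynomial in $h$.

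Several ingredients are borrowed. Multipliers that depend on a shared signal appear in Brown and Zhang [4], where the signal belongs to the model. Our signal exists only in the analysis. Keeping a verified backup is the principle of model predictive shielding [3]. The rounding follows Raghavan [15], and the hardness proof uses arithmetization [13, 16, 17] and fingerprinting [5, 11]. The new technical contributions are the agent-independent price process, its analysis in Lemma 5.3, and the veto mechanism that forces nature to use a common transcript.

## 8 CONCLUSION

When limits must hold on every trajectory, independence of the agents does not by itself make planning approximable. With polynomially large agents, even an almost $n$-fold increase in capacity leaves safety PSPACE-hard. With a fixed number of states per agent, a polylogarithmic increase suffices for safety without communication. For nonnegative rewards, it also suffices for near-optimal reward with at most one replanning step.

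Our factor is a worst-case bound with large constants, and is not meant for sizing real systems. Two questions remain open. The exact exponent for preallocation lies between $\lfloor k/2\rfloor-1$ and $3k$. Moreover, Theorem 5.6 restricts only local policies, so an efficient planner that communicates might achieve a factor depending on $k$ alone.

## REFERENCES

[1] D. Adelman and A. J. Mersereau. 2008. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* 56(3).

[2] E. Altman. 1999. *Constrained Markov Decision Processes*. Chapman & Hall/CRC.

[3] O. Bastani. 2021. Safe reinforcement learning with nonlinear dynamics via model predictive shielding. In *American Control Conference*.

[4] D. B. Brown and J. Zhang. 2022. Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research* 70(5).

[5] A. Condon. 1991. Space-bounded probabilistic game automata. *Journal of the ACM* 38(2).

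[6] F. de Nijs and P. J. Stuckey. 2020. Risk-aware conditional replanning for globally constrained multi-agent sequential decision making. In *AAMAS*.

[7] F. de Nijs, E. Walraven, M. M. de Weerdt, and M. T. J. Spaan. 2017. Bounding the probability of resource constraint violations in multi-agent MDPs. In *AAAI*.

[8] D. A. Dolgov and E. H. Durfee. 2004. Optimal resource allocation and policy formulation in loosely-coupled Markov decision processes. In *ICAPS*.

[9] J. Fu and A. Dubey. 2026. Policy synthesis for finite populations of MDP agents under aggregate reach-avoid chance constraints. arXiv:2610.12028.

[10] N. Gast, B. Gaujal, and C. Yan. 2024. Reoptimization nearly solves weakly coupled Markov decision processes. arXiv:2211.01961.

[11] R. J. Lipton. 1990. Efficient checking of computations. In *STACS*.

[12] C. L. Liu and J. W. Layland. 1973. Scheduling algorithms for multiprogramming in a hard-real-time environment. *Journal of the ACM* 20(1).

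[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. 1992. Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4).

[14] C. H. Papadimitriou and J. N. Tsitsiklis. 1999. The complexity of optimal queuing network control. *Mathematics of Operations Research* 24(2).

[15] P. Raghavan. 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences* 37(2).

[16] A. Shamir. 1992. IP = PSPACE. *Journal of the ACM* 39(4).

[17] A. Shen. 1992. IP = PSPACE: Simplified proof. *Journal of the ACM* 39(4).

[18] J. Wu and E. H. Durfee. 2010. Resource-driven mission-phasing techniques for constrained agents in stochastic environments. *Journal of Artificial Intelligence Research* 38.

[19] C. Yan, W. Wang, and L. Ying. 2024. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

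[20] X. Zhang, Y. Hong, and W. Wang. 2025. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.
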